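# Worst-case conservatism of correlation bounds for linear systems with correlated disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation bound turns the covariance propagation of a stable linear system with time-correlated disturbance into a Lyapunov inequality, which yields ellipsoidal probabilistic reachable sets. This paper determines, up to absolute constants, how conservative this device must be when only a covariance bound and a nonincreasing envelope of the correlations are known. Conservatism is the squared volume radius of the limit ellipsoid, relative to the smallest time-independent set with the same distribution-free guarantee, at violation level at most $1/3$. Consider systems of order at most $n\ge2$ and an envelope with finite sum $T$, and let $d=\min\{n,T\}$. The worst-case conservatism of the best correlation bound is of order $\sqrt{dT}$, and an explicit bound achieves this order. For submultiplicative envelopes, such as exponential ones, imposing the inequality over $m$ steps gives the order $d\,(1+\sqrt{T/(m+d)})$. For envelopes that are not summable, the worst-case conservatism is infinite for every $m$.

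## 1 Introduction

Stochastic model predictive control enforces chance constraints by tightening them with a probabilistic reachable set of the prediction error [8,12]. The size of this set decides how much of the feasible region is lost. For white disturbances, suitable sets follow from a Lyapunov equation and the Chebyshev inequality [8,11]. Correlated disturbances with known moments can be treated by propagating the exact covariance [7].

Fiacchini and Alamo [4] removed the need to know the correlations. They introduced the *correlation bound*, a constant matrix $\Gamma_w$ such that the second moments of the state satisfy $\Sigma_{k+1}\preceq A\Sigma_kA^\top+\Gamma_w$. They gave formulas for $\Gamma_w$ and used it to construct reachable and invariant sets. A predictive controller based on this notion is given in [3]. A related condition appears in [2], where uniform covariance bounds of minimal determinant are sought.

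Neighbouring problems suggest that such bounds entail a loss. Covariance intersection is optimal for two estimates but not necessarily for three [13], and bounds that are optimal at each step of a recursion need not be optimal later [1]. Tight overbounds are known for Gauss–Markov errors with an uncertain time constant [5], a much smaller class of disturbances. No estimate of the loss caused by the notion of correlation bound itself seems to be available.

In this paper that loss is determined for stable systems of order at most $n\ge 2$, in the worst case over the system. It is measured as a squared ratio of volume radii, between the limit ellipsoid of the recursion and the smallest time-independent reachable set of any shape. Let $T$ be the sum of the nonincreasing envelope that bounds the correlations, and let $d=\min\{n,T\}$.

- If $T<\infty$, there are systems on which every correlation bound, however computed, loses a factor of order $\sqrt{dT}$. If $T=\infty$, the loss is unbounded already for $n=2$.
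- If $T<\infty$, an explicit correlation bound loses at most $1+2\sqrt{dT}$ on every stable system. The formulas in the arXiv version of [4] have unbounded loss for fixed $T$, even on scalar systems.
- For summable submultiplicative envelopes, the loss of the best $m$-step bound is of order $d\,(1+\sqrt{T/(m+d)})$. Thus up to $d$ steps bring no gain in order, and no number of steps reduces the order below $d$.

*Notation:* $\|\cdot\|$ is the spectral norm, $\rho(A)$ the spectral radius, and $A^{i\top}=(A^i)^\top$. For $W\succ0$, $\mathbb B(W,r)=\{x: x^\top W^{-1}x\le r\}$. Lebesgue measure is denoted $\mathrm{vol}$. A sign vector on an index set $I$ has entries $\pm1$ on $I$ and zero elsewhere. Numbered statements of [4] refer to its arXiv version.

## 2 Correlation bounds and their conservatism

Let $A\in\mathbb R^{n\times n}$ with $\rho(A)<1$, let $\tilde\Gamma\succ0$, and consider
$$z_{k+1}=Az_k+w_k,\qquad z_0=0,\qquad \Sigma_k=\mathrm E\{z_kz_k^\top\}.\tag{1}$$
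The pair $(A,\tilde\Gamma)$ is called a system of order $n$.

**Definition 1 (Admissible disturbance).** An *envelope* is a nonincreasing sequence $c_l\ge0$, $l\ge0$, with $c_0=1$. Its *correlation time* is $T=\sum_{l\ge0}c_l$, and its partial sums are $T_i=\sum_{l\le i}c_l$. It is *submultiplicative* if $c_{i+j}\le c_ic_j$ for all $i,j$. The sequence $w$ is *admissible* if
$$\|\tilde\Gamma^{-1/2}\,\mathrm E\{w_iw_j^\top\}\,\tilde\Gamma^{-1/2}\|\le c_{|i-j|},\qquad\forall i,j\ge0.\tag{2}$$

**Remark 1.** The disturbances of [4, Proposition 1] are those admissible for $c_l=\min\{1,\sqrt{\alpha+\beta\gamma^l}\}$, where rescaling $\tilde\Gamma$ allows one to assume $\alpha+\beta\ge1$. If $\alpha=0$, this envelope is summable and submultiplicative, and $T=1/(1-\sqrt\gamma)$ when $\beta=1$. If $\alpha>0$, then $T=\infty$.

Let $\mathcal S_k$ be the set of matrices $\Sigma_k$ generated by admissible disturbances. Every positive semidefinite block matrix satisfying (2) for $i,j<k$ is the covariance of a zero-mean Gaussian block, which can be continued by zeros. Hence $\mathcal S_k$ is compact and convex, and zero-mean Gaussian disturbances generate all of it. Prefixing a zero to $w$ shows that $\mathcal S_k\subseteq\mathcal S_{k+1}$.

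The closure $\mathcal S$ of $\bigcup_k\mathcal S_k$ is convex, and it is compact because $\rho(A)<1$. Denote by $\Sigma^\star$ and $\Sigma_k^\star$, $k\geq 1$, the elements of maximal determinant of $\mathcal S$ and $\mathcal S_k$. They are positive definite, since $\tilde\Gamma\in\mathcal S_1$.

**Definition 2 ($m$-step correlation bound).** A matrix $\Gamma\succ0$ is an *$m$-step correlation bound* if
$$\Sigma_{k+m}\preceq A^m\Sigma_kA^{m\top}+\Gamma$$
for all $k\ge0$ and all admissible $w$. Its *limit matrix* is $W=\sum_{r\ge0}A^{rm}\Gamma A^{rm\top}$.

For $m=1$ this is [4, Definition 1], required for every disturbance compatible with the available information. By induction $\Sigma_{rm}\preceq W$ for all $r$. Since the sets $\mathcal S_k$ are nested, $W$ dominates every element of $\mathcal S$.

### 2.1 The smallest reachable set

A Borel set $\Omega$ is called a *probabilistic reachable set* with violation level $\epsilon$ if $\Pr\{z_k\in\Omega\}\ge1-\epsilon$ for all $k\ge1$ and all admissible $w$. Let $V_\epsilon$ be the infimum of the volumes of such sets.

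By the Chebyshev inequality, $\mathbb B(W,n/\epsilon)$ is a probabilistic reachable set. For $m=1$ it is the limit of the ellipsoids of [4, Property 2], which are in turn contained in the sets of [4, Proposition 2].

The first claim below is the classical optimality condition for determinant maximization [9,10].

**Property 1.**

(i) Every $\Sigma\in\mathcal S$ satisfies $\mathrm{tr}\{(\Sigma^\star)^{-1}\Sigma\}\le n$, and hence $\Sigma\preceq n\Sigma^\star$. The same holds for $\mathcal S_k$ and $\Sigma_k^\star$.

(ii) For $0<\epsilon\le1/3$,
$$\tfrac{2}{n+2}\,\mathrm{vol}\,\mathbb B(\Sigma^\star,n/\epsilon)\le V_\epsilon\le\mathrm{vol}\,\mathbb B(\Sigma^\star,n/\epsilon).$$

*Proof.* (i) The derivative of $\log\det$ at $\Sigma^\star$ in the direction $\Sigma-\Sigma^\star$ is nonpositive, and it equals $\mathrm{tr}\{(\Sigma^\star)^{-1}\Sigma\}-n$.

(ii) The upper bound follows from (i) and Markov's inequality applied to $z_k^\top(\Sigma^\star)^{-1}z_k$.

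For the lower bound, take a nonsingular $\Sigma\in\mathcal S_k$ generated by a zero-mean $w$. Put $\nu=\epsilon(n+2)/n\le1$. Let $\zeta$ be independent of $w$, uniform on $\mathbb B(\Sigma,n/\epsilon)$ with probability $\nu$, and zero otherwise. Then $\mathrm E\{\zeta\}=0$ and $\mathrm E\{\zeta\zeta^\top\}=\Sigma$. Define
$$K_i=\mathrm E\{w_iz_k^\top\}\Sigma^{-1},\qquad \hat w_i=(w_i-K_iz_k)+K_i\zeta .$$
The term in parentheses is uncorrelated with both $z_k$ and $\zeta$. So $\hat w$ has the same second moments as $w$ and is admissible.

Since $\sum_{i<k}A^{k-1-i}K_i=I$, the state generated by $\hat w$ at time $k$ is $\zeta$. A probabilistic reachable set can therefore miss at most the fraction $\epsilon/\nu=n/(n+2)$ of $\mathbb B(\Sigma,n/\epsilon)$. Letting $\Sigma\to\Sigma^\star$ gives the claim. ∎

**Definition 3 (Conservatism).** The conservatism of a matrix $W$ that dominates $\mathcal S$ is
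$$\kappa(W)=(\det W/\det\Sigma^\star)^{1/n}\ge1 .$$
For a given system, take the infimum of $\kappa(W)$ over the limit matrices of all $m$-step correlation bounds. The supremum of this quantity over all systems of order at most $n$ is denoted $\kappa_m(n,c)$. The number $\kappa_\infty(n,c)$ is defined likewise, with the infimum taken over all matrices that dominate $\mathcal S$.

Since $(1+n/2)^{2/n}\le9/4$, Property 1 gives, for $\epsilon\le1/3$,
$$\kappa(W)\le\Big(\frac{\mathrm{vol}\,\mathbb B(W,n/\epsilon)}{V_\epsilon}\Big)^{2/n}\le\frac94\,\kappa(W).$$
Thus $\kappa$ compares the ellipsoid with sets of arbitrary shape. Convexity of $\mathcal S$ also gives, for $\lambda',\lambda''\ge0$,
$$W\preceq\lambda'\Sigma'+\lambda''\Sigma''\ \text{ with }\ \Sigma',\Sigma''\in\mathcal S\quad\Longrightarrow\quad\kappa(W)\le\lambda'+\lambda''.\tag{3}$$

### 2.2 Bounds along a direction

Define $M_i=A^i\tilde\Gamma A^{i\top}$ and, for $v\in\mathbb R^n$, $h_i=h_i(v)=(v^\top M_iv)^{1/2}$.

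**Property 2.** The following hold for every $v\in\mathbb R^n$.

(i) If $w$ is admissible, then $|\mathrm E\{(v^\top A^iw_k)(v^\top A^jw_l)\}|\le c_{|k-l|}h_ih_j$. In particular, $v^\top\Sigma v\le\sum_{i,j\ge0}c_{|i-j|}h_ih_j$ for all $\Sigma\in\mathcal S$.

(ii) For every $N\ge1$ there is $\Sigma\in\mathcal S_N$ such that
$$v^\top\Sigma v\ge c_{N-1}\Big(\sum_{i<N}h_i\Big)^2\quad\text{and}\quad v^\top\Sigma v\ge\Big(\sum_{i<N}c_{N-1-i}h_i\Big)^2 .$$

(iii) Every $m$-step correlation bound satisfies
$$v^\top\Gamma v\ge2\Big(\sum_{i<m}h_i\Big)\Big(\sum_{j\ge m}c_jh_j\Big).$$

*Proof.* Claim (i) follows directly from (2).

For the others, let $u_i=\tilde\Gamma A^{i\top}v/h_i$, with $u_i=0$ if $h_i=0$. Then $u_i^\top\tilde\Gamma^{-1}u_i\le1$ and $v^\top A^iu_i=h_i$. Let $\xi_i$ be the value at time $c_i$ of a standard Brownian motion, so that
$$\mathrm E\{\xi_i\xi_j\}=c_{\max\{i,j\}}\le c_{|i-j|}.$$
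Both disturbances defined below, continued by zeros, are therefore admissible.

(ii) Take $w_t=\xi_tu_{N-1-t}$ for $t<N$. Then $v^\top z_N=\sum_{i<N}\xi_{N-1-i}h_i$. All covariances between the $\xi_t$ involved are at least $c_{N-1}$, which gives the first inequality. The second is the Cauchy–Schwarz inequality for $v^\top z_N$ and $\xi_0$.

(iii) Take $N=k+m$ and $w_{N-1-i}=\xi_iu_i$ for $i<N$. Then
$$v^\top z_{k+m}=\sum_{i<N}\xi_ih_i,\qquad v^\top A^mz_k=\sum_{m\le i<N}\xi_ih_i .$$
The difference of their mean squares is at most $v^\top\Gamma v$ and at least $2\sum_{i<m\le j<N}c_jh_ih_j$. Let $k\to\infty$. ∎

## 3 Correlation bounds with guaranteed conservatism

Throughout this section $T<\infty$. In view of (3), a guarantee on the conservatism requires disturbances that produce large covariances. White noise with covariance $\tilde\Gamma$ gives $G=\sum_{i\ge0}M_i\in\mathcal S$. The next property provides a second disturbance, which exploits the correlations in all directions at once.

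**Property 3.** There is an admissible, stationary, zero-mean Gaussian disturbance whose limit covariance $\hat\Sigma=\lim_k\Sigma_k$ satisfies
$$\sum_{i\ge0}T_iM_i\preceq n\hat\Sigma.\tag{4}$$

*Proof.* Fix $L\ge1$ and let $X_L=\sum_{j<L}M_j\succ0$. With $g_k$ independent standard Gaussian vectors, define
$$w_k^{(L)}=\frac1{\sqrt n}\sum_{j=0}^{L-1}\tilde\Gamma A^{j\top}X_L^{-1/2}g_{k+j}.\tag{5}$$
The covariance $C$ of $w_k^{(L)}$ satisfies
$$\mathrm{tr}\{\tilde\Gamma^{-1}C\}=\frac1n\,\mathrm{tr}\Big\{X_L^{-1}\sum_{j<L}M_j\Big\}=1,$$
so $C\preceq\tilde\Gamma$. The left-hand side of (2) is therefore at most $1$ for $|i-j|<L$, by the Cauchy–Schwarz inequality. It vanishes for $|i-j|\ge L$.

For $0\le l\le k-L$, the coefficient of $g_{k-1-l}$ in $z_k=\sum_{i<k}A^iw^{(L)}_{k-1-i}$ is
$$\frac1{\sqrt n}\sum_{j<L}A^{l+j}\tilde\Gamma A^{j\top}X_L^{-1/2}=\frac1{\sqrt n}A^lX_L^{1/2}.$$
The limit covariance, which exists by stationarity and stability, thus dominates
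$$\frac1n\sum_{l\ge0}A^lX_LA^{l\top}=\frac1n\sum_{i\ge0}\min\{i+1,L\}\,M_i .$$

Now put $\mu_L=c_{L-1}-c_L\ge0$, so that $\sum_{L>l}\mu_L=c_l$. Take the sequences $w^{(L)}$ mutually independent and let $w=\sum_{L\ge1}\sqrt{\mu_L}\,w^{(L)}$, which converges in mean square. At lag $l$, the left-hand side of (2) is at most $\sum_{L>l}\mu_L=c_l$, so $w$ is admissible. The covariances add, and
$$\sum_{L\ge1}\mu_L\min\{i+1,L\}=\sum_{l=0}^{i}\sum_{L>l}\mu_L=T_i .$$
This proves (4). ∎

The sequence (5) superposes, over all arrival times, minimum-energy inputs that steer the state to random targets. The factor $n$ was suggested by the classical fact that a system of order $n$ has at most $n$ nonzero Hankel singular values, each bounded by its $H_\infty$ norm [6].

### 3.1 One-step bounds

As in [4], the cross terms are bounded by completing a square. Here the weights follow the envelope, and the matrices $M_l$ are kept instead of being bounded by a multiple of a fixed matrix.

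**Proposition 1.** Let $T<\infty$ and $d=\min\{n,T\}$. For every $s>0$,
$$\Gamma_w=\big(1+s(T-1)\big)\tilde\Gamma+\frac1s\sum_{l\ge1}c_lM_l\tag{6}$$
is a one-step correlation bound. For $s=\sqrt{d/T}$, its limit matrix satisfies
$$W\preceq(1+2\sqrt{dT})\,\Sigma,$$
where $\Sigma$ is the limit covariance of an admissible stationary Gaussian disturbance. In particular, $\kappa(W)\le1+2\sqrt{dT}$.

*Proof.* By Property 2(i),
$$v^\top(\Sigma_{k+1}-A\Sigma_kA^\top)v\le h_0^2+2\sum_{l\ge1}c_lh_0h_l\le h_0^2+\sum_{l\ge1}c_l\Big(sh_0^2+\frac{h_l^2}s\Big)=v^\top\Gamma_wv .$$
Since $A^iM_lA^{i\top}=M_{i+l}$, the limit matrix is
$$W=\big(1+s(T-1)\big)G+\frac1s\sum_{i\ge0}(T_i-1)M_i .$$
The last sum is dominated both by $TG$ and, from (4), by $n\hat\Sigma$. It is hence dominated by $d\,\Sigma''$ for some $\Sigma''\in\{G,\hat\Sigma\}$. With $s=\sqrt{d/T}$,
$$W\preceq(1+\sqrt{dT})\,G+\sqrt{dT}\,\Sigma''.$$
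Every convex combination $\lambda G+(1-\lambda)\Sigma''$ is generated by adding independent copies of the two disturbances, scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$. This sum is admissible, stationary and Gaussian. ∎

**Remark 2.** For $c_l=\theta^l$, the series in (6) is the solution $Y$ of the Lyapunov equation $Y=\theta A(Y+\tilde\Gamma)A^\top$. Tuning $s$ to reduce $\det W$ preserves the bound on $\kappa(W)$. Note also that $\sum_{i<m}A^i\Gamma_wA^{i\top}$ is an $m$-step correlation bound with the same limit matrix as $\Gamma_w$.

### 3.2 Multi-step bounds

**Proposition 2.** Let the envelope be submultiplicative with $T<\infty$, and let $s=\sqrt{1+2T/m}$. Then
$$\Gamma=(1+s)\,n\,\Sigma_m^\star+\frac Ts\sum_{j\ge m}c_{j-m+1}M_j$$
is an $m$-step correlation bound, and its limit matrix satisfies $\kappa(W)\le n(1+2s)$.

*Proof.* Write $z_{k+m}=u+A^mz_k$, with $u=\sum_{i<m}A^iw_{k+m-1-i}$. A shifted admissible sequence is admissible, so $\mathrm E\{uu^\top\}\in\mathcal S_m$. Property 1(i) then gives $\mathrm E\{uu^\top\}\preceq n\Sigma_m^\star$.

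By Property 2(i) and submultiplicativity,
$$\mathrm E\{(v^\top u)(v^\top A^mz_k)\}\le\sum_{i<m\le j}c_{j-i}h_ih_j\le PQ,$$
where $P=\sum_{i<m}c_{m-1-i}h_i$ and $Q=\sum_{j\ge m}c_{j-m+1}h_j$. Properties 2(ii) and 1(i) give $P^2\le n\,v^\top\Sigma_m^\star v$. The Cauchy–Schwarz inequality gives $Q^2\le T\sum_{j\ge m}c_{j-m+1}h_j^2$. Since $2PQ\le sP^2+Q^2/s$, the matrix $\Gamma$ is an $m$-step correlation bound.

Its limit matrix is
$$W=(1+s)\,n\,\Sigma'+\frac Ts\sum_{j\ge m}b_jM_j,$$
where
$$\Sigma'=\sum_{r\ge0}A^{rm}\Sigma_m^\star A^{rm\top},\qquad b_j=\sum_{r=1}^{\lfloor j/m\rfloor}c_{j-rm+1}.$$
Concatenating independent copies of a zero-mean block that generates $\Sigma_m^\star$ shows that $\Sigma'\in\mathcal S$.

For $j\ge m$, monotonicity of the envelope gives
$$b_j\le\sum_{r=0}^{\lfloor j/m\rfloor-1}c_{rm}\le1+\frac{T_j}m\le T_j\Big(\frac1{T_{m-1}}+\frac1m\Big).$$
Submultiplicativity and $c_m\le T_{m-1}/m$ give $T\le T_{m-1}+c_mT\le T_{m-1}(1+T/m)$, that is, $1/T_{m-1}\le1/T+1/m$. Hence $Tb_j\le s^2T_j$.

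From (4) it follows that $W\preceq(1+s)n\Sigma'+sn\hat\Sigma$, and (3) concludes the proof. ∎

## 4 Limits of correlation bounds

The obstruction is the correlation between a fast and a slow part of the state. It appears in $\Sigma_{k+m}-A^m\Sigma_kA^{m\top}$ as a large off-diagonal block, which a positive definite bound must absorb in its diagonal blocks. The excess then either inflates the fast states directly or accumulates in the slow ones. The following facts make this precise.

**Property 4.** Let $X\succ0$ and $t,K>0$.

(i) $X\succeq xx^\top/t$ if and only if $x^\top X^{-1}x\le t$.

(ii) If $v^\top Xv\ge2K|x^\top v|\,|y^\top v|$ for all $v$, then $K^2(x^\top X^{-1}x)(y^\top X^{-1}y)\le1$.

(iii) If $\sigma^\top X^{-1}\sigma\le t$ for all sign vectors $\sigma$ on $I$, then $\sum_{i\in I}(X^{-1})_{ii}\le t$.

*Proof.* Claim (i) is a Schur complement condition, and (iii) follows by averaging over the signs.

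For (ii), assume $x,y\ne0$. Write $X^{-1/2}x=\lambda u$ and $X^{-1/2}y=\lambda'u'$, with unit vectors $u,u'$ and $\lambda,\lambda'>0$. After changing the sign of $y$ if necessary, $\varrho=u^\top u'\ge0$. The choice $v=X^{-1/2}(u+u')$ gives $2(1+\varrho)\ge2K\lambda\lambda'(1+\varrho)^2$. Hence $K\lambda\lambda'\le1$. ∎

### 4.1 A delay line and a ring

**Proposition 3.** Let $c$ be any envelope and let $m,p\ge1$ be integers with $m+p-1<T$. If $T<\infty$, then
$$\kappa_m(2p,c)\ge\frac{p\,(T-m-p+1)}{\sqrt{(m+p-1)(p+2T-2)}}.\tag{7}$$
If $T=\infty$, then $\kappa_m(2p,c)=\infty$.

*Proof.* Denote the standard basis of $\mathbb R^{2p}$ by $e_0,\dots,e_{p-1},f_0,\dots,f_{p-1}$. For $a\in(0,1)$ and $\delta>0$, define
$$Ae_i=e_{i+1}\ \ (i<p-1),\qquad Ae_{p-1}=0,\qquad Af_i=a\,f_{(i+1)\bmod p},$$
$$\tilde\Gamma=e_0e_0^\top+f_0f_0^\top+\delta I .$$
The system consists of a delay line and a lossy ring, and $\rho(A)=a$. Put
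$$\tau=\sum_{l\ge0}c_la^l,\qquad K=\frac{\tau-m-p+1}p,$$
and take $a$ close enough to $1$ that $K>0$. Let $\Gamma$ be any $m$-step correlation bound, with limit matrix $W$.

*Step 1: the constraint on $\Gamma$.* For $v=\sum_ix_ie_i+\sum_iy_if_i$, one has $h_i\ge|x_i|$ for $i<p$ and $h_j\ge a^j|y_{j\bmod p}|$ for all $j$. The sequence $c_ja^j$ is nonincreasing and bounded by $1$. So for each residue $r$,
$$\sum_{j\ge m,\ j\equiv r\ (\mathrm{mod}\ p)}c_ja^j\ \ge\ \frac1p\sum_{j\ge m+p-1}c_ja^j\ \ge\ K .$$
Let $\mathcal E$ be the set of sign vectors on the first $\min\{m,p\}$ coordinates of the delay line, and $\mathcal F$ the set of sign vectors on the ring. Property 2(iii) gives
$$v^\top\Gamma v\ge2K\,|\sigma^\top v|\,|\phi^\top v|,\qquad\forall v,\ \ \forall\sigma\in\mathcal E,\ \ \forall\phi\in\mathcal F .$$
Let $t=\max_{\sigma\in\mathcal E}\sigma^\top\Gamma^{-1}\sigma>0$. By Property 4(i) and (ii),
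$$\Gamma\succeq\sigma\sigma^\top/t\quad\forall\sigma\in\mathcal E,\qquad\qquad\Gamma\succeq K^2t\,\phi\phi^\top\quad\forall\phi\in\mathcal F.\tag{8}$$

*Step 2: a lower bound on $\det W$.* Split the delay line into $\lceil p/m\rceil$ consecutive windows of length $m$, the last one possibly shorter. Every sign vector on window $r$, counted from $r=0$, has the form $A^{rm}\sigma$ with $\sigma\in\mathcal E$. Since $W\succeq A^{rm}\Gamma A^{rm\top}$, the first part of (8) and Property 4(i) and (iii), applied to each window, give
$$\sum_ie_i^\top W^{-1}e_i\le\lceil p/m\rceil\,t .$$

The matrix $A/a$ permutes $\mathcal F$. The second part of (8) therefore gives $A^{rm}\Gamma A^{rm\top}\succeq a^{2rm}K^2t\,\phi\phi^\top$ for every $r\ge0$ and every $\phi\in\mathcal F$. Summing over $r$ and using Property 4 again,
$$\sum_if_i^\top W^{-1}f_i\le\frac{1-a^{2m}}{K^2t}.$$

Apply Hadamard's inequality to $W^{-1}$, and the arithmetic–geometric mean inequality to each of the two groups of diagonal entries. The unknown $t$ cancels:
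$$(\det W)^{1/p}\ge\frac{p^2K^2}{\lceil p/m\rceil\,(1-a^{2m})}.\tag{9}$$
This bound depends neither on $\Gamma$ nor on $\delta$.

*Step 3: an upper bound on $\det\Sigma^\star$.* By Property 2(i), $v^\top\Sigma^\star v\le\sum_{i,j}c_{|i-j|}h_ih_j$. By dominated convergence, the right-hand side is continuous as $\delta\to0$.

For $\delta=0$ and $v=e_r$, it equals $1$. For $\delta=0$ and $v=f_r$, one has $h_i=a^i$ if $i\equiv r\pmod p$ and $h_i=0$ otherwise. The right-hand side is then
$$\frac{a^{2r}}{1-a^{2p}}\Big(1+2\sum_{l\ge1}c_{lp}a^{lp}\Big)\le\frac1{1-a^{2p}}\Big(1+\frac{2(\tau-1)}p\Big).$$
Hadamard's inequality yields
$$\limsup_{\delta\to0}\,(\det\Sigma^\star)^{1/p}\le\frac{p+2\tau-2}{p\,(1-a^{2p})}.\tag{10}$$

*Step 4: conclusion.* Since $\kappa(W)^2=(\det W/\det\Sigma^\star)^{1/p}$, inequalities (9) and (10) give
$$\kappa_m(2p,c)^2\ge\frac{p\,(\tau-m-p+1)^2}{\lceil p/m\rceil\,(p+2\tau-2)}\cdot\frac{1-a^{2p}}{1-a^{2m}} .$$
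As $a\to1$, $\tau$ tends to $T$ and the last factor tends to $p/m$. Both claims follow, using $m\lceil p/m\rceil\le m+p-1$. ∎

### 4.2 Uniform covariance bounds

A second loss affects every matrix that dominates $\mathcal S$, whether or not it comes from a recursion. It rests on the classical gap between a cube and its circumscribed ellipsoid [9].

**Proposition 4.** Let the envelope be submultiplicative with $T<\infty$, and let $d=\min\{n,T\}$. Then, for every $m$,
$$\kappa_m(n,c)\ge\kappa_\infty(n,c)\ge d/4 .$$

*Proof.* The first inequality holds because limit matrices dominate $\mathcal S$.

For the second, take the delay line alone, with length $p=\lceil d/2\rceil\le n$ and $\tilde\Gamma=e_0e_0^\top+\delta I$. Submultiplicativity gives $T\le(p-1)+c_{p-1}T$. Since $p-1<T/2$, it follows that $c_{p-1}\ge1/2$.

Let $W$ dominate $\mathcal S$. Property 2(ii) with $N=p$ gives $v^\top Wv\ge\frac12(\sum_i|v_i|)^2$ for all $v$. Hence $W\succeq\sigma\sigma^\top/2$ for every sign vector $\sigma$ on the delay line. By Property 4, $\mathrm{tr}\{W^{-1}\}\le2$, and so $(\det W)^{1/p}\ge p/2\ge d/4$. As in Step 3 above, $\limsup_{\delta\to0}\det\Sigma^\star\le1$. ∎

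### 4.3 The order of the conservatism

The upper and lower bounds match, which is the main result.

**Proposition 5.** Let $n\ge2$, let $c$ be an envelope, and let $d=\min\{n,T\}$.

(i) If $T<\infty$, then
$$\tfrac17\sqrt{dT}\le\kappa_1(n,c)\le3\sqrt{dT}.$$

(ii) If $T<\infty$ and $c$ is submultiplicative, then $d/4\le\kappa_\infty(n,c)\le3d$ and, for every $m\ge1$,
$$\frac d{13}\Big(1+\sqrt{\frac T{m+d}}\Big)\le\kappa_m(n,c)\le4d\Big(1+\sqrt{\frac T{m+d}}\Big).$$

(iii) If $T=\infty$, then $\kappa_m(n,c)=\infty$ for every finite $m$.

*Proof.* The bounds of Propositions 1 and 2 are nondecreasing in the order, so they apply to all systems of order at most $n$.

(i) The upper bound follows from Proposition 1. If $T<2$, the lower bound follows from $\kappa_1\ge1$. Otherwise take $p=\lfloor d/2\rfloor$, so that $2p\le n$ and $d/4\le p\le T/2$. Then (7) gives
$$\kappa_1\ge(T-p)\sqrt{\frac p{p+2T-2}}\ge\frac T2\sqrt{\frac{d}{10\,T}}\ge\frac{\sqrt{dT}}7 .$$

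(ii) The matrix $n\Sigma^\star$ dominates $\mathcal S$, so $\kappa_\infty\le n$. Proposition 1 gives $\kappa_\infty\le3T$. Together with Proposition 4, this proves the bounds on $\kappa_\infty$.

Write $x=\sqrt{T/(m+d)}$. For the upper bound on $\kappa_m$ there are three cases.

- If $d=T$, Proposition 1 and Remark 2 give $\kappa_m\le3d$.
- If $d=n$ and $m\le n$, they give $\kappa_m\le1+2\sqrt{nT}\le n(1+2\sqrt2\,x)$.
- If $d=n$ and $m>n$, Proposition 2 gives $\kappa_m\le n(3+2\sqrt{2T/m})\le n(3+4x)$.

For the lower bound, Proposition 4 gives $4\kappa_m\ge d$. This suffices when $m+d\ge T/2$, because then $x\le\sqrt2$. Otherwise $d=n$. Take $p=\lfloor n/2\rfloor$, so that $n/3\le p\le T/4$ and $m+p-1\le m+n<T/2$. From (7),
$$\kappa_m\ge\frac{(n/3)(T/2)}{\sqrt{(m+n)\,9T/4}}=\frac{dx}9 .$$
Adding $4\kappa_m\ge d$ and $9\kappa_m\ge dx$ gives the claim.

(iii) This is Proposition 3 with $p=1$. ∎

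**Remark 3.** For fixed even $n$ and $T\to\infty$, inequality (7) and Proposition 1 give
$$\big(\tfrac12-o(1)\big)\sqrt{nT}\le\kappa_1(n,c)\le\big(2+o(1)\big)\sqrt{nT}.$$
In terms of radii, the worst-case guarantee of (6) is asymptotically within a factor $2$ of the best possible one.

## 5 Examples

The envelope in this section is $c_l=\theta^l$ with $0<\theta<1$, so that $T=1/(1-\theta)$.

### 5.1 Comparison with the earlier bounds

Take $n=1$, $A=a\in(0,1)$ and $\tilde\Gamma=1$. The bound of Property 2(i) is attained by a first-order autoregressive disturbance, so
$$\Sigma^\star=\frac{1+a\theta}{(1-a\theta)(1-a^2)}.$$
Both [4, Proposition 1] and [4, Corollary 1] require $\Gamma_w\ge1/(1-a^2)$. Their conservatism therefore diverges as $a\to1$ with $\theta$ fixed. The conservatism of (6) with $s=1$ tends to $1$ in the same limit.

There is also a gain on the example of [4, Section 4.1], for which
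$$A=\begin{bmatrix}0.25&0\\0.1&0.3\end{bmatrix},\qquad\tilde\Gamma=\begin{bmatrix}7.8381&-2.3983\\-2.3983&4.2422\end{bmatrix},\qquad\theta^2=0.676 .$$
Formula (6) with $s=0.12$ and the bound reported in [4] are, respectively,
$$\begin{bmatrix}15.73&-3.53\\-3.53&8.98\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}19.52&-5.97\\-5.97&10.56\end{bmatrix},$$
with determinants of about $129$ and $171$.

For larger problems the unavoidable loss is considerable. With $n=20$ and $T=1000$, Propositions 1 and 3 give $69<\kappa_1<284$. On some systems of order $20$, every correlation bound thus yields an ellipsoid with more than $10^{18}$ times the necessary volume.

### 5.2 A known stationary disturbance

The proof of Proposition 3 uses nonstationary disturbances, which (2) allows. A loss of order $\sqrt T$, however, requires neither nonstationarity nor uncertainty about the correlations.

Let $A=\mathrm{diag}(0,a)$ with $0<a<1$. Let $w_k=(\xi_k,\xi_k)^\top$, where $\xi$ is zero-mean Gaussian with $\mathrm E\{\xi_i\xi_j\}=\theta^{|i-j|}$. With $b=1/(1-a\theta)$,
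$$\Sigma_{k+1}-A\Sigma_kA^\top\ \longrightarrow\ \Delta=\begin{bmatrix}1&b\\b&2b-1\end{bmatrix}.$$

Suppose that $\Gamma\succ0$ is a correlation bound for this single disturbance, and put $g=\sqrt{\Gamma_{11}\Gamma_{22}}$. From $\Gamma\succ0$ and $\Gamma\succeq\Delta$ it follows that $|\Gamma_{12}|\le g$ and $|\Gamma_{12}-b|\le g$. Hence $g\ge b/2$, and
$$\det W=\frac{g^2}{1-a^2}-\Gamma_{12}^2\ge\frac{a^2b^2}{4(1-a^2)}.$$
The true limit covariance $\Sigma_\infty$ has diagonal entries $1$ and $(2b-1)/(1-a^2)$, so $\det\Sigma_\infty\le2b/(1-a^2)$. Therefore
$$\Big(\frac{\det W}{\det\Sigma_\infty}\Big)^{1/2}\ge\frac a{\sqrt{8(1-a\theta)}},$$
and the right-hand side tends to $\sqrt{T/8}$ as $a\to1$.

## 6 Conclusions

For a summable nonincreasing envelope and systems of order at most $n\ge2$, the best correlation bound has worst-case conservatism of order $\sqrt{T\min\{n,T\}}$, and the explicit bound (6) achieves this order. For submultiplicative envelopes, multi-step bounds reduce the loss at a rate that has also been determined, down to the order $\min\{n,T\}$ shared by all uniform covariance bounds. Any further gain in order requires giving up the combination of one dominating matrix and the Chebyshev inequality.

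These results concern time-independent reachable sets and second-moment information. The exact constants, the law for the class of stationary disturbances, and the corresponding comparison for invariant sets are not determined here.
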